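\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Counting Proof for Fair Ranking\\ with Noisy Protected Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the protected attributes of items are known only through probabilities, a
ranking can be constrained through the expected number of members of each group
in each prefix. The main theorem of Mehrotra and Vishnoi (2022) says that the
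best ranking under such linear constraints is nearly fair with high probability,
and that no ranking meeting a slightly stricter fairness requirement has more
utility. We give a short, self-contained proof with the same constants and the
same range of parameters. Both guarantees follow from one observation: if a
prefix contains $\mu$ members of a group on average, then it contains at most
$\mu^r$ ordered $r$-tuples of distinct members on average. The only
probabilistic inequalities we quote are those of Markov and Chebyshev and the
union bound. We also restore a factor that is missing from the displayed program
of the original paper, and show that the theorem is false without it. The proof
extends to position weights and to negatively correlated attributes.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A common way to make a ranking fair is to limit, for every $k$, the number of
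members of each protected group among the top $k$ items \cite{CSV18}. Enforcing
such limits requires knowing who belongs to which group. In practice this
information is often inferred, and treating the inferred labels as correct can
defeat the purpose of the limits \cite{GDW21}.

Mehrotra and Vishnoi \cite{MV22} study the case in which memberships are random,
independent across items, and have known probabilities. Fairness then becomes a
requirement on the probability that all limits approximately hold. They replace
it by linear constraints on expected counts. Their main theorem
\cite[Theorem~4.1]{MV22} shows that this replacement costs little in either
fairness or utility.\footnote{Statement and equation numbers for \cite{MV22}
refer to its arXiv version.}

Their proof starts from the upper and lower Chernoff bounds. It adapts each bound
to a mean that is known only from one side (Lemmas~6.3, 6.5 and~6.7, with
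Facts~6.6 and~6.8). It then makes a separate change of variables for each tail
and estimates the two resulting exponents, one of them through a quadratic
inequality (Fact~6.4). We know of no other proof of the theorem.

\paragraph{Our Contributions.}
We prove the theorem (Theorem~\ref{thm:main}) from first principles in about a
page (Section~\ref{sec:proof}). There are three simplifications.
\begin{enumerate}
\item \emph{One count replaces both Chernoff bounds.} Independence is used once,
to bound the expected number of $r$-tuples of group members by $\mu^r$. This
bound visibly increases with $\mu$, so no lemma about one-sided means is needed.
\item \emph{The utility guarantee needs no exponential tail bound.} It only
requires that a single event have probability below $\frac12$. The case $r=2$ of
the count gives this.
\item \emph{The parameters are checked once.} The three thresholds in the theorem
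are equally spaced, say $B-h$, $B$ and $B+h$. Both guarantees follow from the
one-line inequality $h^2\ge 2(B+h)\log\frac{2np}{\delta}$.
\end{enumerate}
Since the proof uses so little, it also gives a smaller relaxation parameter and
allows position weights and negative correlation (Theorem~\ref{thm:ext}).

One correction is needed. The constraint displayed in \cite{MV22} omits a factor
$c$ that appears in the calculations of that paper, and without this factor the
theorem is false. We prove the theorem with the factor restored; its conclusions
are unchanged. Proposition~\ref{prop:printed} treats the constraint as displayed.

\section{Related Work}\label{sec:related}

\paragraph{Fair Ranking.}
Celis, Straszak and Vishnoi \cite{CSV18} study limits on prefixes, and Singh and
Joachims \cite{SJ18} study constraints on exposure. Both take the groups as
known. Ghosh, Dutt and Wilson \cite{GDW21} measure the damage done when inferred
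groups are used in place of the true ones.

\paragraph{Fair Selection and Ranking with Noisy Attributes.}
Mehrotra and Celis \cite{MC21} impose relaxed constraints on expected counts to
select an unordered set. The ranking version and the theorem proved here are due
to Mehrotra and Vishnoi \cite{MV22}. We keep their reduction of the theorem to
two inclusions between sets of rankings, and their union bound over positions and
groups. What we replace is the proof of the inclusions.

\paragraph{Tail Bounds by Counting.}
Applying Markov's inequality to a number of tuples is a classical idea; see
Erd\H{o}s and Tetali \cite{ET90} and Schmidt, Siegel and Srinivasan \cite{SSS95}.
The product estimate in our proof of Proposition~\ref{prop:fair}, including the
choice of the tuple length, follows Janson, \L{}uczak and Ruci\'nski
\cite[Lemma~2.46]{JLR00} and Warnke \cite[Theorem~9 and Remark~10]{War17}. The
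latter also allows weights and negative correlation. Arratia and Baxendale
\cite[Theorem~1.1 and Remark~2.2]{AB15} derive the same product, and a Chebyshev
bound for the lower tail, from a size-bias coupling. We claim no new
concentration inequality. Our point is that this one count is enough for the
whole ranking theorem, with its constants. None of these results is assumed
below.

\section{Model of Fair Ranking with Noisy Attributes}\label{sec:model}

We use the model of \cite[Section~3]{MV22}. Logarithms are natural.

\paragraph{Ranking Problem.}
There are $m$ items and $n\le m$ positions. A \emph{ranking} fills the positions
with distinct items. It is encoded by the matrix $R\in\{0,1\}^{m\times n}$ that
has $R_{ij}=1$ exactly when position $j$ holds item $i$, and $\cR$ denotes the
set of rankings. Given $W\in\R^{m\times n}$, the \emph{utility} of $R$ is
$\langle R,W\rangle=\sum_{i,j}R_{ij}W_{ij}$.

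\paragraph{Noise Model.}
There are $p\ge2$ groups $G_1,\dots,G_p\subseteq[m]$, which may overlap.

\begin{definition}[\textbf{Noise Model}]\label{def:noise}
The groups are random. Item $i$ lies in $G_\ell$ with a known probability
$P_{i\ell}$, and the memberships of different items are mutually independent.
Nothing further is assumed about the joint law of one item's memberships.
\end{definition}

\noindent
The number of members of $G_\ell$ among the top $k$ items of $R$, and its mean,
are
\[
X_{k\ell}(R)\coloneqq\sum_{i\in G_\ell}\sum_{j\le k}R_{ij}
\qquad\text{and}\qquad
\mu_{k\ell}(R)\coloneqq\sum_{i\in[m]}\sum_{j\le k}P_{i\ell}R_{ij}.
\]

\paragraph{Fairness Constraint with Noisy Attributes.}
For each $k\in[n]$ and $\ell\in[p]$ we are given a limit $U_{k\ell}\ge1$. In
\cite{MV22} the limits are positive integers; we do not need integrality.

\begin{definition}[\textbf{$(\eps,\delta)$-constraint}]\label{def:constraint}
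Let $\eps\in\R_{\ge0}^n$ and $\delta\in(0,1]$. A ranking $R$ satisfies the
$(\eps,\delta)$-constraint if
\[
\Pr\bigl[\,X_{k\ell}(R)\le U_{k\ell}(1+\eps_k)\ \text{ for all }k\in[n],\
\ell\in[p]\,\bigr]\ \ge\ 1-\delta .
\]
\end{definition}

\section{Theoretical Results}\label{sec:results}

We first state the program and then its guarantees.

\begin{tcolorbox}[colback=white]
\emph{Input:} the matrices $P$, $W$ and $U$.

\emph{Parameters:} $c>1$, $\delta\in(0,\frac12]$, and
\begin{equation}\label{eq:gamma}
L\coloneqq\log\frac{2np}{\delta},\qquad
\gamma_k\coloneqq12L\cdot\max_{\ell\in[p]}\frac1{\sqrt{U_{k\ell}}},\qquad
\phi\coloneqq1-\frac1{2\sqrt c}.
\end{equation}
\emph{Program:}
\begin{equation}\label{prog}
\max_{R\in\cR}\ \langle R,W\rangle\quad\text{s.t.}\quad
\mu_{k\ell}(R)\le U_{k\ell}(1+\phi c\gamma_k)\quad
\text{for all }k\in[n],\ \ell\in[p].
\end{equation}
\end{tcolorbox}

\begin{theorem}[{\cite[Theorem~4.1]{MV22}}]\label{thm:main}
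Let $c>1$ and $\delta\in(0,\frac12]$. Every optimal solution $R^\star$ of
Program~\eqref{prog} satisfies the $(c\gamma,\delta)$-constraint. If a ranking
$R$ satisfies the $((c-\sqrt c)\gamma,\delta)$-constraint, then the program is
feasible and $\langle R^\star,W\rangle\ge\langle R,W\rangle$.
\end{theorem}

\noindent
Section~\ref{sec:proof} contains the entire proof.

\paragraph{The Missing Factor.}
Constraint~(8) of \cite{MV22} is displayed with $\phi\gamma_k$ where
Program~\eqref{prog} has $\phi c\gamma_k$. We read this as a misprint, for two
reasons. First, the proof of \cite[Proposition~6.1]{MV22} arrives at the exponent
\[
\frac{(1-\phi)^2c^2\gamma_k^2\,U_{k\ell}}{2+(1+\phi)c\gamma_k},
\]
which is exactly the Chernoff exponent for a count of mean
$U_{k\ell}(1+\phi c\gamma_k)$ to reach $U_{k\ell}(1+c\gamma_k)$. Second, the
displayed constraint cannot give the theorem for all $c>1$.

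\begin{proposition}\label{prop:printed}
Replace $\phi c\gamma_k$ by $\phi\gamma_k$ in Program~\eqref{prog}. Then the
fairness guarantee of Theorem~\ref{thm:main} still holds for every $c>1$. The
utility guarantee holds for $1<c\le\frac32$, but for every $c\ge\frac94$ there is
an instance on which it fails.
\end{proposition}

\noindent
This proposition is proved in Section~\ref{sec:additional} and plays no part in
the proof of Theorem~\ref{thm:main}.

\section{Proof of the Main Theoretical Result}\label{sec:proof}

As in \cite{MV22}, the theorem reduces to two inclusions.

\begin{proposition}\label{prop:fair}
If $R$ is feasible for Program~\eqref{prog}, then $R$ satisfies the
$(c\gamma,\delta)$-constraint.
\end{proposition}

\begin{proposition}\label{prop:feasible}
If a ranking $R$ is infeasible for Program~\eqref{prog}, then $R$ does not
satisfy the $((c-\sqrt c)\gamma,\delta)$-constraint.
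\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming
Propositions~\ref{prop:fair} and~\ref{prop:feasible}]
Proposition~\ref{prop:fair} applies to $R^\star$. By
Proposition~\ref{prop:feasible} the competitor $R$ is feasible, so its utility is
at most the optimum.
\end{proof}

\paragraph{Notation.}
Fix $R$, $k$ and $\ell$, and write $X$, $\mu$ and $U$ for $X_{k\ell}(R)$,
$\mu_{k\ell}(R)$ and $U_{k\ell}$. Put
\[
y\coloneqq\gamma_kU,\qquad B\coloneqq U+\phi cy,\qquad
h\coloneqq\tfrac12\sqrt c\,y .
\]
The program requires $\mu\le B$. The thresholds for $X$ in
Propositions~\ref{prop:fair} and~\ref{prop:feasible} are, respectively,
\[
U+cy=B+h\qquad\text{and}\qquad U+(c-\sqrt c)y=B-h>0 .
\]
Since $y\ge12L\sqrt U$ and $L,U\ge1$, we have $LU\le y^2/144$ and $L\le y/12$.
Hence
\begin{equation}\label{eq:gap}
2L(B+h)\ =\ 2LU+2cLy\ \le\ \frac{y^2}{72}+\frac{cy^2}{6}\ \le\ \frac{cy^2}{4}
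\ =\ h^2 .
\end{equation}

\paragraph{The Count.}
For an integer $r\ge1$, let $T_r\coloneqq X(X-1)\cdots(X-r+1)$. This is the
number of ordered $r$-tuples of distinct members of $G_\ell$ in the set $S$ of
the top $k$ items of $R$. By independence,
\begin{equation}\label{eq:count}
\Ex[T_r]\ =\sum_{\substack{i_1,\dots,i_r\in S\\ \text{distinct}}}
P_{i_1\ell}\cdots P_{i_r\ell}\ \le\ \Bigl(\sum_{i\in S}P_{i\ell}\Bigr)^{r}
\ =\ \mu^r .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fair}]
Here $\mu\le B$. Take $r=\lceil h\rceil$, so that $h-j>0$ for $0\le j<r$. If
$X>B+h$, then $T_r\ge\prod_{j=0}^{r-1}(B+h-j)$. Markov's inequality
and~\eqref{eq:count} give
\[
\Pr[X>B+h]\ \le\ \prod_{j=0}^{r-1}\frac{B}{B+h-j}
\ \le\ \prod_{j=0}^{r-1}\Bigl(1-\frac{h-j}{B+h}\Bigr)
\ \le\ \exp\Bigl(-\frac{h^2}{2(B+h)}\Bigr)
\ \overset{\eqref{eq:gap}}{\le}\ e^{-L}.
\]
The third step uses $1-x\le e^{-x}$ and $\sum_{j=0}^{r-1}(h-j)\ge h^2/2$, which
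holds because this arithmetic progression has at least $h$ terms and average at
least $h/2$. As $e^{-L}=\frac{\delta}{2np}$, a union bound over the $np$ pairs
$(k,\ell)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
Choose $k$ and $\ell$ with $\mu>B$. The case $r=2$ of~\eqref{eq:count} gives
$\Var X=\Ex[T_2]+\mu-\mu^2\le\mu$. Also $B-h=B(1-h/B)\le\mu-\mu h/B$. By
Chebyshev's inequality,
\[
\Pr[X\le B-h]\ \le\ \frac{\mu}{(\mu h/B)^2}\ <\ \frac{B}{h^2}
\ \overset{\eqref{eq:gap}}{\le}\ \frac12\ \le\ 1-\delta .
\]
So even this one inequality of Definition~\ref{def:constraint} holds with
probability less than $1-\delta$.
\end{proof}

\section{Proof of the Additional Theoretical Result}\label{sec:additional}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
The replacement can only shrink the feasible set, so Proposition~\ref{prop:fair}
gives the fairness guarantee. For the utility guarantee, let
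\[
g(c)\coloneqq\phi-(c-\sqrt c)=1-\frac1{2\sqrt c}-c+\sqrt c .
\]
For $c\ge1$ we have $g'(c)\le\frac14-1+\frac12<0$. Moreover $g(\frac32)>0.3$ and
$g(\frac94)=-\frac1{12}$.

\medskip\noindent\textbf{Case A ($1<c\le\frac32$).}
Put $B\coloneqq U+\phi y$ and $h\coloneqq g(c)\,y>0$. The modified program
requires $\mu\le B$, and $B-h=U+(c-\sqrt c)y$ as before. The proof of
Proposition~\ref{prop:feasible} used~\eqref{eq:gap} only to get $2B\le h^2$. This
still holds: $L\ge\log8>2$ gives $y\ge24\sqrt U$, and so
\[
2B\ \le\ 2U+2y\ \le\ \frac{y^2}{288}+\frac{y^2}{12}\ <\ 0.09\,y^2\ <\ h^2 .
\]

\medskip\noindent\textbf{Case B ($c\ge\frac94$).}
Let $p=2$, $\delta=\frac12$ and $m=2n$, and let $U_{k1}=1$ and $U_{k2}=n$ for all
$k$. Then every $\gamma_k$ equals $\Gamma\coloneqq12\log(8n)$. Let $n$ items lie
surely in $G_1$ alone and have utility $1$ in every position. Let the other $n$
lie surely in $G_2$ alone and have utility $0$. The utility of a ranking is its
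number of members of $G_1$, and the limits on $G_2$ are never exceeded.

For large $n$, the modified program therefore has value
$\lfloor1+\phi\Gamma\rfloor$, while the best ranking that satisfies the
$((c-\sqrt c)\gamma,\delta)$-constraint has utility
$\lfloor1+(c-\sqrt c)\Gamma\rfloor$. The second number is larger, because
$-g(c)\Gamma\ge\log(8n)>1$. For example, when $c=4$ and $n=100$, the program has
value $61$ and the competitor has utility $100$.
\end{proof}

\section{Extension of Theorem~\ref{thm:main} to Position Weights and Negative
Correlation}\label{sec:ext}

Given weights $v_1,\dots,v_n\in[0,1]$, replace $R_{ij}$ by $v_jR_{ij}$ in the
definitions of $X_{k\ell}(R)$ and $\mu_{k\ell}(R)$. Read
Definition~\ref{def:constraint} and Program~\eqref{prog} with these weighted
counts. Keep the marginals $\Pr[i\in G_\ell]=P_{i\ell}$, but in place of
independence assume only that
\begin{equation}\label{eq:negative}
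\Pr[I\subseteq G_\ell]\le\prod_{i\in I}P_{i\ell}
\qquad\text{for all }I\subseteq[m]\text{ and }\ell\in[p].
\end{equation}
This holds, for instance, if each $G_\ell$ is a uniformly random set of a known
size.

\begin{theorem}\label{thm:ext}
In this setting, the conclusions of Theorem~\ref{thm:main} hold for all $c>1$,
all $\delta\in(0,\frac12]$, all limits $U_{k\ell}>0$, and every $\gamma\in\R^n$
such that
\begin{equation}\label{eq:smallgamma}
\gamma_k\ \ge\ \sqrt{\frac{8L}{U_{k\ell}}}+\frac{8L}{U_{k\ell}}
\qquad\text{for all }k\in[n]\text{ and }\ell\in[p].
\end{equation}
\end{theorem}

\noindent
When all limits are at least $1$, the choice~\eqref{eq:gamma}
satisfies~\eqref{eq:smallgamma}, since $\sqrt8+8<12$. When $U_{k\ell}\ge L$, the
right side of~\eqref{eq:smallgamma} is $O(\sqrt{L/U_{k\ell}})$, which saves a
factor of order $\sqrt L$. Mehrotra and Vishnoi obtain such a saving, and
separately a weighted theorem, when $U_{k\ell}\ge\psi k$ for a constant $\psi>0$
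\cite[Sections~6.1.2 and~8]{MV22}. Theorem~\ref{thm:ext} does not need that
hypothesis; its constants differ from those stated for these two variants.

\begin{proof}
We recheck the two ingredients of Section~\ref{sec:proof}. With $a\coloneqq8L/U$,
condition~\eqref{eq:smallgamma} gives $\gamma_k(\gamma_k-a)\ge a$, that is,
$\gamma_k^2\ge a(1+\gamma_k)$. Hence
\[
h^2=\tfrac14c\gamma_k^2U^2\ \ge\ 2cLU(1+\gamma_k)\ \ge\ 2L(B+h),
\]
which is~\eqref{eq:gap}.

Next, let $Y_j\coloneqq v_j$ if the item in position $j$ lies in $G_\ell$, and
$Y_j\coloneqq0$ otherwise, so that $X=\sum_{j\le k}Y_j$. Redefine $T_r$ as the
sum of $Y_{j_1}\cdots Y_{j_r}$ over ordered tuples of distinct positions in
$[k]$. By~\eqref{eq:negative}, $\Ex[T_r]\le\mu^r$. Deleting $s$ terms from the
sum $X$ lowers it by at most $s$, so $T_{s+1}\ge(X-s)T_s$. Thus
$T_r\ge X(X-1)\cdots(X-r+1)$ whenever $X>r-1$, and $T_2\ge X^2-X$ always. The
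first of these is what the proof of Proposition~\ref{prop:fair} needs. The second
gives $\Var X\le\mu$, as the proof of Proposition~\ref{prop:feasible} requires.
\end{proof}

\section{Limitations and Conclusion}\label{sec:conclusion}

Both guarantees in the theorem of Mehrotra and Vishnoi come from the inequality
$\Ex[T_r]\le\mu^r$. Long tuples give fairness, and pairs give utility.

Our argument concerns the optimal solution of the integer program. We do not
revisit the lower bound or the rounding algorithm of
\cite[Theorems~4.2 and~4.3]{MV22}. For the program without the factor $c$, we
have not determined where between $\frac32$ and $\frac94$ the utility guarantee
starts to fail. Finally, like the original theorem, our results require the
probabilities $P_{i\ell}$ to be correct, and they do not cover positively
correlated or adversarial errors.

\end{document}
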